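# Estimating a Gaussian under Unknown Convex Truncation via Sequential Penalties, with a Matching Cube-Root Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often recorded only when they satisfy a constraint that the analyst does not know. We study the estimation of a $d$-dimensional Gaussian from samples that all lie in an unknown convex set of constant mass. Available methods approximate the set and need $\exp(\sqrt d\,\mathrm{poly}(1/\varepsilon))$ samples or more to reach accuracy $\varepsilon$. We show that the sample complexity is $\exp\big(\tilde\Theta(d^{1/3}\log^{2/3}(1/\varepsilon))\big)$ for all $e^{-d}\le\varepsilon\le\varepsilon_0$, where $\tilde\Theta$ hides only powers of $\log d$. The upper bound covers arbitrary means and covariances, and it also bounds the running time. It comes from a short sequence of increasing sample-wise penalties, which move the data to a region where the unknown constraint is mostly inactive. The lower bound is information-theoretic and holds even when the covariance is known.

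## 1 Introduction

Instruments have a limited range, and studies have admission rules. In such cases each recorded point satisfies a constraint, and the points that violate it leave no trace. In the basic model of this situation one observes

$$x^1,\dots,x^n\ \text{ i.i.d. from }\ \mathcal N(\mu,\Sigma)\ \text{ conditioned on }\ x\in K, \tag{1}$$

and wants to recover $\mu$ and $\Sigma$. If $K$ has constant mass and membership in $K$ can be tested, $\tilde O(d^2/\varepsilon^2)$ samples suffice (Daskalakis et al., 2018).

The case of unknown $K$ was taken up by Kontonis et al. (2019). Under restrictions on $\Sigma$, they use $d^{\Gamma^2\mathrm{poly}(1/\varepsilon)}$ samples, where $\Gamma$ bounds the Gaussian surface area of $K$. They also prove an exponential lower bound for a family of nonconvex sets. Lee et al. (2024) handle arbitrary covariances at cost $d^{\mathrm{poly}(\Gamma/\varepsilon)}$. For nonconvex sets, statistical query algorithms cannot avoid a power of $1/\varepsilon$ in the exponent (Diakonikolas et al., 2024). Polynomial bounds are known for special families such as halfspaces and axis-aligned boxes (Lee et al., 2024; Liu et al., 2026; see also the moment-based approach of arXiv:2612.08812).

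For general convex sets the question has remained open. Their surface area can be of order $d^{1/4}$ and no larger (Ball, 1993; Nazarov, 2003), so the above results give at best $d^{\sqrt d\,\mathrm{poly}(1/\varepsilon)}$. Learning the set itself takes $2^{\Omega(\sqrt d)}$ examples (Klivans et al., 2008), which makes $\sqrt d$ look like the natural exponent. On the other hand, $O(d)$ samples suffice to detect that a standard Gaussian has been truncated by a convex set (De et al., 2023). We know of no earlier superpolynomial lower bound for estimating the parameters under convex truncation.

Our method resembles the treatment of sample-wise constraints by Lanzillotta et al. (2026). They replace the constraints with a penalty charged to each sample, and strengthen it from one inexactly solved subproblem to the next. They also point out that a linear penalty can fit most samples exactly, whereas a quadratic one spreads the error over all of them. Both ideas have analogues here, though we use none of their theorems.

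In (1) the constraint cannot be evaluated, so we penalize the distance of each sample from the centre of the data. By convexity, this moves the samples towards the interior of $K$. A penalty of strength $\tau$ costs a factor $\exp(O(\tau^2d))$ in sample size. In return, polynomials of degree about $\log(1/\varepsilon)/\tau$ can identify a sizeable region inside $K$. Balancing the two costs gives the exponent $d^{1/3}\log^{2/3}(1/\varepsilon)$.

Several other ingredients have known origins.

- Splitting a convex boundary by the distance of its tangent planes is due to Nazarov (2003). The derivative of Gaussian mass under dilation is the convex influence of De et al. (2022).
- Hermite estimation of a truncated density comes from Kontonis et al. (2019), and polynomial regression for smoothed scores appears in Gatmiry et al. (2024).
- Bounding cumulants by iterating a Poincaré inequality is a known device; see Li and Zadik (2026) for related uses of cumulants. The tolerance of $\ell_1$ fitting to outliers is as in Candès and Tao (2005).
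- Our hard instances modify Nazarov's random polytopes, which also underlie the lower bounds of Chen et al. (2025).

Section 2 states the problem and Section 3 describes the method. Section 4 analyses it and Section 5 gives the lower bound. Our contributions are the following:

- we show that a Gaussian contracted by a factor $1-\tau$ sees any convex set of constant mass as stable under noise of size $c\sqrt\tau$, in every dimension;
- we estimate $\mu$ and $\Sigma$ under unknown convex truncation with $\exp\big(O(d^{1/3}\log^{2/3}(d/\varepsilon)\log^3d)\big)$ samples and operations;
- we prove that every estimator needs $\exp\big(\Omega(d^{1/3}\log^{2/3}(1/\varepsilon))\big)$ samples.

## 2 Problem Statement

We write $\gamma$ for the standard Gaussian measure, and $G,Z$ for independent standard Gaussian vectors. The law $N$ conditioned on $K$ is denoted by $N|_K$. A known number $\alpha\in(0,1)$ is fixed throughout.

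**Definition 1.** The error of $(\hat\mu,\hat\Sigma)$ with respect to $N=\mathcal N(\mu,\Sigma)$, $\Sigma\succ0$, is

$$\max\big\{\|\Sigma^{-1/2}(\hat\mu-\mu)\|,\ \|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\big\}.$$

The *convex truncation problem* asks for an estimate of error at most $\varepsilon$ from samples of $N|_K$, where $K$ is an unknown closed convex set with $N(K)\ge\alpha$.

This error is invariant under affine changes of variables. The problem with a known set is solved by the following result.

**Theorem 1** (Daskalakis et al., 2018, Theorem 1). *Let $S$ be a measurable set, given by a membership oracle, whose mass under an unknown Gaussian $N$ is at least a positive constant. A polynomial-time algorithm uses $\tilde O(d^2/\varepsilon^2)$ samples of $N|_S$ and, with probability $0.99$, estimates $N$ with error at most $\varepsilon$.*

The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We take $d\ge d_0(\alpha)$. This loses nothing in the upper bound, since independent Gaussian coordinates can be appended to the data. Running time counts operations on real numbers.

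**Definition 2.** A Gaussian is *regular* if its mean has norm at most $C$ and its covariance has spectrum in $[c,C]$. Two regular Gaussians are *$\delta$-close* if their means and covariances differ by at most $C\delta$, in Euclidean and Frobenius norm respectively.

By the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, closeness can equally be measured in the natural parameters $(\Sigma^{-1},\Sigma^{-1}\mu)$. By Pinsker's inequality, $\delta$-close Gaussians are within $C\delta$ in total variation.

The next definition makes precise when the constraint is inactive at a point.

**Definition 3.** The set of *$s$-deep* points of $K$ is

$$K_s=\{x:\ \mathbb P(x+sZ\in K\text{ and }x-sZ\in K)\ge4/5\}.$$

By convexity, $K_s\subseteq K$.

## 3 A Sequential Penalty Approach with a Polynomial Inner Solver

Let $N_0=\mathcal N(\mu,\Sigma)$ be the unknown Gaussian and let $Q_0=N_0|_K$.

**Definition 4.** For a convex quadratic penalty $\pi_k$, the *penalized Gaussian* is $N_k\propto e^{-\pi_k}N_0$, and the *penalized data law* is $Q_k=N_k|_K\propto e^{-\pi_k}Q_0$.

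The penalty is evaluated on individual samples, so $Q_k$ can be simulated by reweighting data from $Q_0$. It shifts the natural parameters by a known amount, so an estimate of $N_k$ gives an estimate of $N_0$.

For $e^{-d}\le\varepsilon\le1/2$ we set

$$\ell=\log\frac d\varepsilon,\quad \tau=c_1\Big(\frac\ell d\Big)^{1/3},\quad s=c_1\sqrt\tau,\quad \sigma=\frac{s}{1+6\sqrt{\log d}},\quad D=\Big\lceil\frac{C_1\ell\log d}{\sigma^2}\Big\rceil,\quad n=d^{C_2D}. \tag{2}$$

The constant $c_1$ is chosen small, and then $C_1$, $C_2$ and $d_0$ are chosen large, in this order. In particular $d^{-2}\le\sigma^2\le\tau\le2c_1$ and $D\le d^2$. The scheme has three outer iterations, with penalties $0=\pi_0\le\pi_1\le\pi_2$.

**Iteration 0.** We whiten the data with the empirical mean and covariance of $d^3$ samples. All later formulas refer to the whitened coordinates.

**Iteration 1.** The penalty is $\pi_1(x)=\frac\tau2\|x\|^2$. Let $Y=X+\sigma Z$ with $X\sim Q_1$. From $n$ samples, the inner solver computes the least-squares fit $\hat\psi(Y)$ of $-Z/\sigma$ by polynomials of degree at most $D$. This estimates the score of $Y$, that is, the gradient of its log-density.

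Without truncation the score would be affine. We therefore impose the sample-wise constraints $b-By^j=\hat\psi(y^j)$ at $d^5$ fresh samples of $Y$, through the linear penalty

$$\min_{B,b}\ \frac1{d^5}\sum_{j}\big\|b-By^j-\hat\psi(y^j)\big\|_1. \tag{3}$$

This linear program is solved to additive accuracy $d^{-5}$. After symmetrizing $B$, we set $\tilde\mu=B^{-1}b$, $\tilde\Sigma=B^{-1}-\sigma^2I$ and $\tilde N=\mathcal N(\tilde\mu,\tilde\Sigma)$.

Next let $J(y)=\tilde\mu+\tilde\Sigma^{1/2}y$ and $\rho=(1+\sigma^2)^{-1/2}$, and let $H_\beta$ be the orthonormal Hermite polynomials. With $n$ fresh samples $x^j$ of $Q_1$ we form

$$\hat r=\sum_{|\beta|\le D}\rho^{|\beta|}\Big(\frac1n\sum_jH_\beta(J^{-1}x^j)\Big)H_\beta,\qquad \hat S=\{J(\rho y):\ \hat r(y)\ge\hat t\}. \tag{4}$$

Here $\hat t$ is the $\lceil\alpha d/3\rceil$-th largest value of $\hat r$ on $d$ independent draws from $\gamma$.

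**Iteration 2.** The penalty is raised to

$$\pi_2(x)=\pi_1(x)+\tfrac{\sigma^2}2\|\tilde\Sigma^{-1/2}(x-\tilde\mu)\|^2 .$$

We keep the samples of $Q_2$ that fall in $\hat S$, apply Theorem 1 with the known set $\hat S$, and remove $\pi_2$ from the resulting natural parameters.

The analysis has to answer two questions:

- Does the first penalty make the constraint inactive at so many samples that (3) recovers the Gaussian?
- Under the second penalty, is $\hat S$ contained in $K$ up to a mass much smaller than $\varepsilon$?

## 4 Convergence Analysis

We rely on five classical facts.

- **(F1)** Convolutions of log-concave laws are log-concave, and $\gamma((1-r)A+rA')\ge\gamma(A)^{1-r}\gamma(A')^r$ for convex $A,A'$ and $r\in[0,1]$ (Prékopa, 1973).
- **(F2)** The mass of a symmetric convex set under a centred Gaussian does not increase when the covariance increases (Anderson, 1955).
- **(F3)** If $\gamma(A)\ge1/2$, the $r$-neighbourhood of $A$ has measure at least $1-e^{-r^2/2}$ (Borell, 1975).
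- **(F4)** If a density is $e^{-\|x\|^2/2\sigma^2}$ times a log-concave function, then $\operatorname{Var}f\le\sigma^2\,\mathbb E\|\nabla f\|^2$ (Brascamp and Lieb, 1976).
- **(F5)** A polynomial $p$ of degree $D\ge1$ satisfies $\|p\|_q\le(q-1)^{D/2}\|p\|_2$ for $q\ge2$ under a Gaussian (Nelson, 1973). Under any log-concave law it satisfies $\|p\|_4\le(CD)^D\|p\|_2$, with $C$ absolute (Carbery and Wright, 2001).

The first lemma describes the effect of whitening.

**Lemma 1.** *Let $N=\mathcal N(\mu,\Sigma)$ with $N(K)\ge\alpha/2$, and let $m,V$ be the mean and covariance of $N|_K$. Then $\|\Sigma^{-1/2}(m-\mu)\|\le C$. The matrix $\Sigma^{-1/2}V\Sigma^{-1/2}$ has spectrum in $[c,C]$ and is within $C$ of $I$ in Frobenius norm. Consequently, after Iteration 0, with probability $0.99$,*

$$N_0\text{ is regular and }\ \|\Sigma-I\|_F+\|\Sigma^{-1}-I\|_F\le C. \tag{5}$$

*Proof.* See Appendix A.

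### 4.1 Accuracy of the inner solver

Write $N^\theta=\mathcal N(\mu,(1-\theta)\Sigma)$. Under (5), each penalized Gaussian that we use is close to one of these contractions. The following lemma is the geometric core of the method.

**Lemma 2.** *Assume (5), $\tau\le c$ and $s\le c\sqrt\tau$.*

*(a) If $0\le\theta\le\theta'\le2\tau$, then $N^{\theta'}(K)\ge N^\theta(K)-C\tau$.*

*(b) If $\tau/2\le\theta\le2\tau$, then $N^\theta(K\setminus K_s)\le Cs/\sqrt\tau$.*

*(c) Let $x\in K_s$ and $\kappa\ge1$, and let $W$ be a centred Gaussian with covariance at most $(s/\kappa)^2I$. Then $\mathbb P(x+W\notin K)\le\min\{1/5,\ e^{-(\kappa-1)^2/2}\}$.*

*Proof.* See Appendix A.

The dimension does not appear in (b). Without a penalty, noise of size $d^{-1/4}$ can already push a constant fraction of the data out of $K$.

**Theorem 2.** *Assume (5). Then $N_1$ is $\tau$-close to $N^{\theta_1}$, where $\theta_1=\tau/(1+\tau)$, and $N_1(K)\ge\alpha/2$. Given independent samples of $Q_1$, the Gaussian $\tilde N$ is $d^{-4}$-close to $N_1$ with probability $0.98$.*

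*Proof.* See Appendix A.

Theorem 2 already estimates the parameters to inverse-polynomial accuracy. Running the inner solver all the way to accuracy $\varepsilon$ would, in our analysis, need degree $\ell^3/\tau$. The last outer iteration reduces the power of $\ell$ to one, which is what matches the lower bound.

### 4.2 Outer loop guarantee

We first bound the cost of simulating the penalized laws.

**Lemma 3.** *Assume (5). Suppose that $\pi_k$ has Hessian at most $C\tau I$, that $N_k$ is regular, and that $N_k(K)\ge\alpha/6$. Then $n'$ independent samples of $Q_k$ can be simulated, up to total variation error $0.01$, from $Cn'^3e^{C\tau^2d}$ samples of $Q_0$.*

*Proof.* See Appendix B.

**Theorem 3.** *For $e^{-d}\le\varepsilon\le1/2$, the scheme of Section 3 solves the convex truncation problem with probability at least $9/10$. Its sample size and running time are at most*

$$\exp\big(C\,d^{1/3}\log^{2/3}(d/\varepsilon)\log^3d\big).$$

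*Proof.* See Appendix B.

The set $\hat S$ may miss a constant fraction of $K$, and its guarantee concerns a Gaussian that is nearly singular to $N_0$. This is why Theorem 3 does not conflict with the $2^{\Omega(\sqrt d)}$ bound for learning $K$.

## 5 Optimality of the Exponent

**Theorem 4.** *For every $\alpha\in(0,1)$ there are $c,\varepsilon_0,d_0>0$ such that the following holds for $d\ge d_0$ and $e^{-d}\le\varepsilon\le\varepsilon_0$. Any estimator that solves the convex truncation problem with probability $2/3$ uses at least*

$$\exp\big(c\,d^{1/3}\log^{2/3}(1/\varepsilon)\big)$$

*samples. This remains true if it is known that $\Sigma=I$ and $\mu\in\{\pm2\varepsilon e_1\}$.*

*Proof.* See Appendix C.

The construction mirrors the trade-off in the algorithm. A random convex set thins the Gaussian in a way that exactly cancels the shift of the mean, except inside the ball of radius about $(1-\tau)\sqrt d$. To notice the shift, an estimator must see either a point of that ball or a dependence between samples caused by a shared constraint. The first takes $\exp(\Omega(\tau^2d))$ samples and the second takes $\exp(\Omega(\log(1/\varepsilon)/\tau))$.

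## 6 Conclusions

For constant survival mass, the logarithm of the sample complexity of the convex truncation problem is $d^{1/3}\log^{2/3}(1/\varepsilon)$, up to a factor $O(\log^4d)$. The same estimate holds for the running time. The parameters are thus substantially easier to learn than the set that hides them.

The result is asymptotic, and we make no claim of practicality. We have not determined the exact power of $\log d$, or the dependence on $\alpha$ as it tends to zero.

## A Proof of the Accuracy of the Inner Solver

### Proof of Lemma 1

Use coordinates in which $N=\gamma$, and let $v_i$ be the eigenvalues of $V$. Gaussians maximize entropy for a given covariance, so

$$\log\frac2\alpha\ \ge\ \mathrm{KL}(\gamma|_K\,\|\,\gamma)\ \ge\ \frac12\|m\|^2+\frac12\sum_i(v_i-1-\log v_i).$$

This bounds $\|m\|$ and confines each $v_i$ to an interval $[c,C]$. On that interval $v-1-\log v\ge c(v-1)^2$, which gives the Frobenius bound.

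Since $\gamma|_K\le2\gamma/\alpha$, all coordinates have bounded fourth moments. The empirical mean and covariance of $d^3$ samples therefore have expected squared error at most $C/d$. With probability $0.99$ they obey the same bounds as $m$ and $V$, with other constants. After whitening, the mean of $N_0$ is bounded, and the eigenvalues of its covariance are the reciprocals of those of the empirical covariance. This proves (5). ∎

### Proof of Lemma 2

Put $L=\Sigma^{-1/2}(K-\mu)$ and $f(\lambda)=\gamma(\lambda L)$. Then $N^\theta(K)=f((1-\theta)^{-1/2})$. The set $L$ contains the mean $m$ of $\gamma|_L$, and $\|m\|\le C$ by Lemma 1.

**(a)** For $\lambda'\ge\lambda$, convexity gives $\lambda'L\supseteq\lambda L+(\lambda'-\lambda)m$. A translation by $v$ changes Gaussian measure by at most $\|v\|$. Hence $f(\lambda')\ge f(\lambda)-C(\lambda'-\lambda)$, which proves (a).

**(b)** Let $\lambda=(1-\theta)^{-1/2}$. Then $\tau/4\le\lambda-1\le2\tau$, and $f(\lambda)\ge\alpha/2$ by (a). We claim that, for $t^2\le(\lambda-1)/2$,

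$$\mathbb P(G\in\lambda L,\ G+tZ\notin\lambda L)\le Ct/\sqrt\tau. \tag{6}$$

The set $L$ is a decreasing intersection of polyhedra, each of which contains $m$ and has measure at least $\alpha$. By dominated convergence it suffices to treat

$$\lambda L=\{x:\ u_i\cdot x\le h_i\ \ \forall i\},$$

with finitely many distinct unit normals $u_i$. Let $A_i$ be the integral of the Gaussian density over the $i$-th facet. It is the partial derivative of the measure of the polyhedron with respect to $h_i$.

*Step 1: the mass varies slowly.* By (F1), $\log f$ is concave. Also $\log f\le0$ and $\log f(1)\ge\log\alpha$. Hence for $1<\lambda_1<\lambda_2$,

$$f(\lambda_2)-f(\lambda_1)\ \le\ \big(\log f(\lambda_2)-\log f(\lambda_1)\big)_+\ \le\ \frac{\lambda_2-\lambda_1}{\lambda_1-1}\log\frac1\alpha. \tag{7}$$

In particular $\sum_ih_iA_i=\lambda f'(\lambda)\le C/\tau$.

*Step 2: the surface area is small.* The outward normal prisms over the relative interiors of the facets are disjoint. The $i$-th has measure $A_i\int_0^\infty e^{-h_ir-r^2/2}\,dr$. If $H\ge1$ and $h_i\le H$, restricting the integral to $[0,1/H]$ shows that this is at least $A_i/(5H)$. Therefore $\sum_{h_i\le H}A_i\le5H$.

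Since $h_i\ge-\lambda\|m\|$, the case $H=1$ shows that the negative terms of $\sum_ih_iA_i$ total at least $-C$. Step 1 then gives $\sum_{h_i>H}A_i\le C/(\tau H)$. Taking $H=\tau^{-1/2}$,

$$\sum_iA_i\le C/\sqrt\tau .$$

*Step 3: few points enter.* Let $F(r)=\gamma\{x:u_i\cdot x\le h_i+r\ \forall i\}$. By (F1) this function is log-concave, so for $r\ge0$,

$$F(r)-F(0)\le\log F(r)-\log F(0)\le\frac r{F(0)}\sum_iA_i\le\frac{Cr}{\sqrt\tau}.$$

Let $i(G)$ maximize $u_i\cdot G-h_i$. The variable $\xi=-u_{i(G)}\cdot Z$ is standard normal and independent of $G$. If $G\notin\lambda L$ and $G+tZ\in\lambda L$, then the maximum lies in $(0,t\xi]$. Hence

$$\mathbb P(G\notin\lambda L,\ G+tZ\in\lambda L)\le\mathbb E[F(t\xi_+)-F(0)]\le Ct/\sqrt\tau .$$

*Step 4: few points leave.* The probability of leaving equals the probability of entering plus $f(\lambda)-f(\lambda_1)$, where $\lambda_1=\lambda/\sqrt{1+t^2}$. We have $\lambda-\lambda_1\le t^2$ and $\lambda_1-1\ge(\lambda-1)/2$. By (7), the additional term is at most $Ct^2/\tau\le Ct/\sqrt\tau$. This proves (6).

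Now choose $t=Cs$ so that $(t/\lambda)^2\Sigma\succeq s^2I$. By (6) and Markov's inequality, all $x\in K$ outside a set of $N^\theta$-measure $Cs/\sqrt\tau$ satisfy

$$\mathbb P\big(x+(t/\lambda)\Sigma^{1/2}Z\notin K\big)\le1/10 .$$

For such $x$, the symmetric convex set $(K-x)\cap(x-K)$ has mass at least $4/5$ under this noise. By (F2), $x\in K_s$.

**(c)** The symmetric convex set $U=\{z:x\pm sz\in K\}$ has $\gamma(U)\ge4/5$. It contains the unit ball, because a centred slab of half-width $1$ has measure below $0.7$. Thus $\kappa U$ contains the $(\kappa-1)$-neighbourhood of $U$. By (F2), $\mathbb P(W\in sU)\ge\gamma(\kappa U)$, and (F3) finishes the proof. ∎

### Proof of Theorem 2

Write $N_1=\mathcal N(\mu_1,\Sigma_1)$. Then

$$\Sigma_1^{-1}=\Sigma^{-1}+\tau I=(1+\tau)\Sigma^{-1}+\tau(I-\Sigma^{-1}),\qquad \mu_1=\mu-\tau\Sigma_1\mu .$$

By (5), $N_1$ is $\tau$-close to $N^{\theta_1}$. Lemma 2(a) gives $a:=N_1(K)\ge\alpha-C\tau\ge\alpha/2$.

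Let $N^Y$ and $Q^Y$ be the laws of $Y=X+\sigma Z$ for $X\sim N_1$ and $X\sim Q_1$ respectively. Denote their scores by $\psi^\circ$ and $\psi$, so that

$$\psi^\circ(y)=-(\Sigma_1+\sigma^2I)^{-1}(y-\mu_1).$$

The law $Q^Y$ is log-concave, and $Q^Y\le N^Y/a$. Let $\zeta>0$ be an absolute constant, to be fixed in Step 4.

*Step 1: the two scores nearly agree at most points.* If $X\sim N_1$, its law given $Y=y$ is $\mathcal N(\bar x(y),S)$, where

$$S=(\Sigma_1^{-1}+\sigma^{-2}I)^{-1}\preceq\sigma^2I,\qquad \bar x(y)=S(\Sigma_1^{-1}\mu_1+y/\sigma^2).$$

Let $g(y)=\mathbb P(\bar x(y)+W\in K)$ with $W\sim\mathcal N(0,S)$. Then $dQ^Y/dN^Y=g/a$, and so $\psi=\psi^\circ+\nabla g/g$. Differentiating the conditional density gives

$$\nabla g=-\sigma^{-2}\,\mathbb E\big[W\,\mathbf 1\{\bar x(y)+W\notin K\}\big].$$

By Cauchy–Schwarz, $\|\nabla g\|\le\sqrt{1-g}/\sigma$. If $\bar x(y)\in K_s$, Lemma 2(c) gives $1-g(y)\le d^{-18}$, and hence $\|\psi(y)-\psi^\circ(y)\|\le2d^{-8}$.

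Under $N^Y$, the point $\bar x(Y)$ has law $\mathcal N(\mu_1,\Sigma_1-S)$. Put $s_0=(1+\tau+\sigma^{-2})^{-1}\le\tau$. From $S-s_0I=s_0S(I-\Sigma^{-1})$ and (5) we get $\|S-s_0\Sigma\|_F\le C\tau$. So the law of $\bar x(Y)$ is $\tau$-close to $N^{\theta_1+s_0}$. By Lemma 2(a,b),

$$N^Y(\bar x(Y)\in K_s)\ge a-C\tau-Cs/\sqrt\tau\ge a-Cc_1 .$$

On this event $g\ge1-d^{-18}$. For small $c_1$ we conclude that

$$Q^Y\big(\|\psi-\psi^\circ\|\le2d^{-8}\big)\ge1-\zeta. \tag{8}$$

*Step 2: the score is close to a polynomial.* Now let $X\sim Q_1$ and $M(y)=\mathbb E[X\mid Y=y]$. Then

$$\psi(y)=(M(y)-y)/\sigma^2=\mathbb E[-Z/\sigma\mid Y=y].$$

Fix $y$ and take expectations under the conditional law of $X$, to which (F4) applies. If $\Lambda$ is its log-Laplace transform, then $M(y+\sigma^2z)=\mathbb E[Xe^{z\cdot X-\Lambda(z)}]$. For a symmetric tensor $T$ of order $j\ge1$, define the polynomial

$$p_T(x)=\langle T,\nabla_z^j\rangle\,e^{z\cdot x-\Lambda(z)}\big|_{z=0}.$$

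For $i<j$ we have $\mathbb E\nabla^ip_T(X)=\langle T,\nabla_z^j\rangle z^{\otimes i}|_{z=0}=0$, while $\nabla^jp_T=j!\,T$. Applying (F4) entrywise $j$ times gives $\|p_T\|_2\le\sigma^jj!\,\|T\|_F$. For each coordinate $k$,

$$\sigma^{2j}\langle T,\nabla^jM_k(y)\rangle=\operatorname{Cov}(X_k,p_T(X))\le\sigma^{j+1}j!\,\|T\|_F .$$

Hence $\|\nabla^j\psi_k(y)\|_F\le j!\,\sigma^{-j-1}$ for all $y$ and all $j\ge2$.

A function $F$ with Hermite components $F_r$ under $\gamma$ satisfies

$$\mathbb E\|\nabla^jF\|_F^2=\sum_rr(r-1)\cdots(r-j+1)\|F_r\|_2^2 .$$

We apply this after standardizing the regular Gaussian $N^Y$. If $D\ge2j$, the $L^2(N^Y)$ distance from $\psi_k$ to the polynomials of degree at most $D$ is at most

$$\sigma^{-1}\Big(\frac{Cj^2}{\sigma^2D}\Big)^{j/2}.$$

Take $j=\lceil10\log d\rceil$. Since $\sigma^2D\ge C_1\log^2d$, this is at most $d\,e^{-j}\le d^{-9}$. As $Q^Y\le2N^Y/\alpha$, the projection $\psi_D$ of $\psi$ onto these polynomials in $L^2(Q^Y)$ is within $d^{-8}$ of $\psi$.

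*Step 3: least squares.* Let $\Xi$ be the vector of an orthonormal basis, in $L^2(Q^Y)$, of the polynomials of degree at most $D$. It has at most $(d+1)^D$ entries. The residual $R=-Z/\sigma-\psi_D(Y)$ satisfies $\mathbb E[\Xi R^\top]=0$.

By (F5), both $\mathbb E\|\Xi\|^4$ and $\mathbb E\|R\|^4$ are at most $d^{CD}$. The empirical means of $\Xi\Xi^\top-I$ and of $\Xi R^\top$ therefore have expected squared Frobenius norm at most $d^{CD}/n$. The coefficient error of least squares is the inverse empirical Gram matrix times the second of these means. For large $C_2$, with probability $0.99$,

$$\|\hat\psi-\psi\|_{L^2(Q^Y)}\le d^{-6}.$$

By (8) and Markov's inequality, $\|\hat\psi-\psi^\circ\|\le2d^{-5}$ outside a set of $Q^Y$-measure $2\zeta$.

*Step 4: the linear penalty.* Let $|\cdot|_q$ denote the empirical $L^q$ norms on the $d^5$ points of (3). In coordinates where $Q^Y$ is isotropic, (F5) shows that the empirical fourth moment tensor of $(1,Y)$ has expected squared Frobenius error $O(1/d)$. So with probability $0.99$ both of the following hold:

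- every affine function $e$ satisfies $|e|_2\ge\frac12\|e\|_{L^2(Q^Y)}$ and $|e|_4=O(\|e\|_{L^2(Q^Y)})$;
- at most a fraction $3\zeta$ of the points are *bad*, meaning that $\|\hat\psi-\psi^\circ\|>2d^{-5}$ there.

By Hölder's inequality, the first property gives $|e|_2\le C_0|e|_1$ with $C_0$ absolute. We fix $\zeta=1/(48C_0^2)$.

Problem (3) separates over coordinates. Let $e$ be one coordinate of $b-By-\psi^\circ(y)$, and let $\xi$ be the same coordinate of $\hat\psi-\psi^\circ$. Comparing with the candidate $\psi^\circ$ gives $|e-\xi|_1\le|\xi|_1+d^{-5}$. The quantity $|e-\xi|-|\xi|$ is at least $|e|-4d^{-5}$ at good points and at least $-|e|$ at bad ones. Therefore

$$|e|_1\le5d^{-5}+2|e\,\mathbf 1_{\rm bad}|_1\le5d^{-5}+2\sqrt{3\zeta}\,|e|_2\le5d^{-5}+\tfrac12|e|_1 .$$

Thus $\|e\|_{L^2(Q^Y)}\le Cd^{-5}$. By Lemma 1 applied to $N_1$, the law $Q^Y$ has bounded mean and covariance at least $cI$. So the coefficient vector of $e$ has norm at most $Cd^{-5}$.

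Summing over coordinates, $(B,b)$ is within $Cd^{-4}$ of the natural parameters of $N^Y$. Symmetrizing $B$ does not increase this error. Hence $\tilde N$ is $d^{-4}$-close to $N_1$. ∎

## B Proof of the Outer Loop Guarantee

Suppose that $N$ is standard and $N'=\mathcal N(\nu,\operatorname{diag}(1-\theta_i))$ with $|\theta_i|<1$. Direct integration gives

$$\int\Big(\frac{dN'}{dN}\Big)^2dN=\prod_i(1-\theta_i^2)^{-1/2}\exp\frac{\nu_i^2}{1+\theta_i}. \tag{9}$$

In particular, this integral is at most $2$ for Gaussians that are $d^{-4}$-close.

### Proof of Lemma 3

For $N=N_0$ and $N'=N_k$ we have $0\le\theta_i\le C\tau$ and $\|\nu\|\le C$ in (9). Since $N_k(K)\ge\alpha/6$, the weight $w=dQ_k/dQ_0$ satisfies $\mathbb E_{Q_0}w^2\le Ce^{C\tau^2d}$.

Draw $M$ samples of $Q_0$ and return one of them, chosen with probability proportional to $e^{-\pi_k}$. For an event $E$, the returned point lies in $E$ with probability

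$$\mathbb E\Big[\sum_jw_j\mathbf 1_E(x^j)\Big/\sum_jw_j\Big].$$

Replacing the denominator by $M$ turns this into $Q_k(E)$. The replacement changes the value by at most

$$\mathbb E\Big|1-\frac1M\sum_jw_j\Big|\le\sqrt{\mathbb Ew^2/M}.$$

It remains to take $M=Cn'^2e^{C\tau^2d}$ and repeat $n'$ times. ∎

### Proof of Theorem 3

We first assume exact samples of $Q_1$ and $Q_2$, and condition on (5) and on the conclusion of Theorem 2. Let $a=N_1(K)$, $K'=J^{-1}K$ and $\eta=e^{-20\ell}\ge e^{-40d}$. Write

$$T_\rho F(y)=\mathbb EF\big(\rho y+\sqrt{1-\rho^2}\,Z\big).$$

This operator multiplies $H_\beta$ by $\rho^{|\beta|}$.

*Step 1: $a\hat r$ estimates the smoothed indicator of $K'$.* For $X\sim Q_1$, the density of $J^{-1}X$ with respect to $\gamma$ is $h=e^\Delta\mathbf 1_{K'}/a$. Here $\Delta$ is the log-ratio of two $d^{-4}$-close Gaussians. It is a quadratic polynomial with $\|\Delta\|_2\le Cd^{-4}$.

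By (9), $\|e^\Delta-1\|_2\le1$ and $\|h\|_2\le C$. By (F5) with $q=d^3$, we have $\gamma(|\Delta|>0.01)\le e^{-d^3}$. Consequently

$$|ah-\mathbf 1_{K'}|\le0.02+R,\qquad R=|e^\Delta-1|\,\mathbf 1\{|\Delta|>0.01\},\qquad\|R\|_1\le\eta .$$

Each empirical coefficient in (4) is an unbiased estimate of a Hermite coefficient of $h$. Its variance is at most $\|H_\beta\|_4^2\|h\|_2/n\le C3^D/n$. Hence

$$\mathbb E\|\hat r-T_\rho h\|_2^2\le C\rho^{2D}+C(3d+3)^D/n .$$

Since $\rho^{2D}\le e^{-\sigma^2D/2}$, the choices (2) give $\|\hat r-T_\rho h\|_2\le\eta$ with probability $0.99$. By Markov's inequality, the set

$$E=\{y:\ |a\hat r(y)-T_\rho\mathbf 1_{K'}(y)|>0.1\}$$

then has $\gamma(E)\le C\eta$.

*Step 2: the threshold is high.* The law of $J(\rho G)$ is $\tilde N_2=\mathcal N(\tilde\mu,\rho^2\tilde\Sigma)$. It is $\tau$-close to $N^\theta$, where $1-\theta=(1+\tau)^{-1}(1+\sigma^2)^{-1}$ and so $\theta\in[\tau/2,2\tau]$. By Lemma 2(a,b),

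$$\tilde N_2(K_s)\ge\alpha-Cc_1\ge3\alpha/4 .$$

We have $(1-\rho^2)\tilde\Sigma\preceq s^2I$. Lemma 2(c) thus gives $T_\rho\mathbf 1_{K'}(y)\ge4/5$ whenever $J(\rho y)\in K_s$. It follows that $\gamma(a\hat r\ge0.7)\ge2\alpha/3$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $0.99$,

$$\gamma(\hat r\ge\hat t)\ge\alpha/4\qquad\text{and}\qquad\gamma(\hat r>\hat t)\le\alpha/2 .$$

The second bound forces $a\hat t\ge0.7$.

*Step 3: $\hat S$ is almost contained in $K$.* If $y\notin E$ and $\hat r(y)\ge\hat t$, then $T_\rho\mathbf 1_{K'}(y)\ge0.6$. A Gaussian centred outside a convex set gives it mass at most $1/2$, so $\rho y\in K'$. Therefore

$$\tilde N_2(\hat S)\ge\alpha/4,\qquad\tilde N_2(\hat S\setminus K)\le C\eta .$$

The penalty increment $\pi_2-\pi_1$ turns $\tilde N$ into $\tilde N_2$ and $N_1$ into $N_2$. It leaves differences of natural parameters unchanged, so $N_2$ is $d^{-4}$-close to $\tilde N_2$. Using the total variation bound, and then (9) with Cauchy–Schwarz,

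$$N_2(\hat S)\ge\alpha/5,\qquad N_2(\hat S\setminus K)\le C\sqrt\eta=C(\varepsilon/d)^{10}.$$

*Step 4: estimation on a known set.* We have $N_2(K\cap\hat S)\ge\alpha/6$, so each sample of $Q_2$ is kept with probability at least $\alpha/6$. A kept sample has law $N_2|_{K\cap\hat S}$, which is within $C(\varepsilon/d)^{10}$ of $N_2|_{\hat S}$ in total variation.

Theorem 1 with accuracy $c\varepsilon$ uses at most $(d/\varepsilon)^3$ samples. With probability $0.99$, $n$ draws of $Q_2$ supply this many, and they can be coupled to coincide with samples of $N_2|_{\hat S}$. Membership in $\hat S$ is tested by evaluating $\hat r$.

With probability $0.99$, Theorem 1 then gives the natural parameters of $N_2$ up to a small constant multiple of $\varepsilon$. Removing the known $\pi_2$ gives those of $N_0$ with the same error. Since $N_0$ is regular, the final estimate has error at most $\varepsilon$.

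*Step 5: cost.* Lemma 3 applies to both $\pi_1$ and $\pi_2$, with $n'\le3n$. Including these two simulations, the failure probabilities add up to $0.09$. The sample size and running time are at most $d^{CD}e^{C\tau^2d}$. By (2),

$$\tau^2d\le d^{1/3}\ell^{2/3},\qquad D\log d\le C\ell\log^3d/\tau\le Cd^{1/3}\ell^{2/3}\log^3d .\qquad∎$$

## C Proof of the Lower Bound

The notation of this appendix is independent of (2). Write $x=(u,z)\in\mathbb R\times\mathbb R^p$ with $p=d-1$, and let $N_\pm=\mathcal N(\pm2\varepsilon e_1,I)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

Put $\beta=(1-\alpha)/300$. Choose a constant $b\ge1$ such that the cylinder

$$R=\{|u|\le b,\ \|z\|\le r_1\},\qquad r_1=\sqrt p+b,$$

has $N_\pm(R)\ge1-\beta$. For a small absolute constant $c_0\le1/2000$, set

$$\ell_0=c_0\log\frac1\varepsilon,\qquad\tau=\Big(\frac{\ell_0}p\Big)^{1/3},\qquad h=\tau\sqrt p,\qquad r_0=(1-\tau)r_1 .$$

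We take $\varepsilon_0$ small enough that $\ell_0\ge1$. Then $\tau\le1/10$, $h^2\tau=\ell_0$ and $h^2=p^{1/3}\ell_0^{2/3}$.

*Step 1: two concave profiles.* For $(v,y)\in[-1,1]\times[0,1]$ define

$$t_0=1-v^2+3y-y^2,\qquad\omega_0=\frac{t_0+y}{1-\tau y}\in[0,5],\qquad\Psi(\omega)=\frac{\bar\Phi(h(1+\tau\omega))}{\bar\Phi(h)} .$$

Since $h\le\varphi(h)/\bar\Phi(h)\le2h$, there is $A\in[\ell_0,2\ell_0]$ with

$$\Psi'(\omega)=-A\exp\big(-\ell_0(\omega+\tau\omega^2/2)\big).$$

On $[-1,6]$, the function $1/|\Psi'|$ and the first three derivatives of $\Psi$ are thus bounded by $e^{O(\ell_0)}$. So are the first three derivatives of $\Psi^{-1}$ on the image of this interval. Define

$$\omega_\pm=\Psi^{-1}\big(\Psi(\omega_0)\pm2\varepsilon bv/\beta\big),\qquad t_\pm=(1-\tau y)\omega_\pm-y .$$

For small $c_0$ and $\varepsilon_0$, the perturbation $2\varepsilon b/\beta$ is below $\min_{[-1,6]}|\Psi'|$. Hence $\omega_\pm$ is well defined, lies in $[-1,6]$, and satisfies

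$$\omega_\pm-\omega_0=\pm\frac{2\varepsilon bv}\beta\int_0^1(\Psi^{-1})'\Big(\Psi(\omega_0)\pm r\,\frac{2\varepsilon bv}\beta\Big)\,dr .$$

The derivatives of $\omega_0$ up to order two are bounded by an absolute constant. By the chain rule, $t_\pm-t_0$ and its partial derivatives up to order two are at most $(\varepsilon b/\beta)e^{O(\ell_0)}$ in absolute value. We choose $c_0$ so that this is at most $\sqrt\varepsilon\,b/\beta$, and then $\varepsilon_0$ so that it is at most $1/2$.

Now $t_0\ge0$, $\partial_yt_0\ge1$ and $\nabla^2t_0=-2I$. It follows that $t_\pm$ are concave, increasing in $y$, and at least $-1/2$.

*Step 2: two random convex sets.* On $R$ define

$$y(z)=\min\Big\{1,\ \frac{1-\|z\|/r_1}\tau\Big\},\qquad T_\pm(x)=r_1h\big(1+\tau\,t_\pm(u/b,\,y(z))\big).$$

The function $y$ is concave, so $T_\pm$ is concave by Step 1. Moreover $T_\pm(x)\ge0.95\,h\|z\|$.

Let $\Pi$ be a Poisson process on $\mathbb R^p$ with intensity $k\gamma$, where $k=\beta/\bar\Phi(h)\le6he^{h^2/2}$. The set

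$$K_\pm=\{x\in R:\ w\cdot z\le T_\pm(x)\ \text{ for all }w\in\Pi\}$$

is closed and convex. A fixed $x\in R$ belongs to it with probability $e^{-V_\pm(x)}$, where $V_\pm=k\bar\Phi(T_\pm/\|z\|)$.

If $\|z\|\ge r_0$, then $\|z\|=r_1(1-\tau y)$ and $T_\pm/\|z\|=h(1+\tau\omega_\pm)$. In that case

$$V_\pm(x)=\beta\Psi(\omega_0)\pm2\varepsilon u. \tag{10}$$

In particular $V_\pm\le2\beta$ there. The same bound holds for $\|z\|<r_0$, where $T_\pm$ no longer depends on $z$ and $T_\pm/\|z\|$ is larger. Hence $\mathbb E[1-N_\pm(K_\pm)]\le3\beta$. By Markov's inequality, $N_\pm(K_\pm)\ge\alpha$ with probability at least $0.99$.

*Step 3: an estimator gives a test.* Suppose that an estimator succeeds with $n$ samples, and let $M=\lceil100n/\alpha\rceil$. Draw $K_\pm$, draw $x^1,\dots,x^M$ independently from $N_\pm$, and replace each point outside $K_\pm$ by a blank. Call the law of the resulting sequence $\mathcal P_\pm$.

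When $N_\pm(K_\pm)\ge\alpha$, at least $n$ points survive with probability $0.99$. Run the estimator on the first $n$ survivors and output the sign of the first coordinate of its estimated mean. Under either law the answer is correct with probability at least $0.64$. Therefore

$$\mathrm{TV}(\mathcal P_+,\mathcal P_-)\ge1/4. \tag{11}$$

*Step 4: survivals are nearly independent.* Let $\mathcal P'_\pm$ be the law obtained when each point survives independently with probability $\mathbf 1_Re^{-V_\pm}$.

Except with probability $M^2e^{-p/18}$, the directions $\bar z^i=z^i/\|z^i\|$ have pairwise inner products at most $1/3$. Fix such points. For $x^i\in R$ let $E_i=\{w:w\cdot z^i>T_\pm(x^i)\}$, so that $x^i$ survives exactly when $\Pi$ misses $E_i$. For $i\ne j$ we have $\|\bar z^i+\bar z^j\|^2\le8/3$, and hence

$$k\,\gamma(E_i\cap E_j)\le k\,\gamma\{w:\ w\cdot(\bar z^i+\bar z^j)>1.9h\}\le ke^{-0.6h^2}\le6he^{-h^2/10}.$$

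Put $E_i'=E_i\setminus\bigcup_{j\ne i}E_j$ and $\delta_i=k\gamma(E_i\setminus E_i')$. The sets $E_i'$ are disjoint, so the events that $\Pi$ misses them are independent. The $i$-th event differs from the survival of $x^i$ with probability at most $\delta_i$, and its probability is within $\delta_i$ of $e^{-V_\pm(x^i)}$. Summing over $i$,

$$\mathrm{TV}(\mathcal P_\pm,\mathcal P'_\pm)\le M^2\big(e^{-p/18}+12he^{-h^2/10}\big).$$

*Step 5: the independent models nearly coincide.* The density of $N_\pm$ with respect to $\gamma$ is $e^{\pm2\varepsilon u-2\varepsilon^2}$. By (10), its product with $\mathbf 1_Re^{-V_\pm}$ does not depend on the sign when $\|z\|\ge r_0$. The two laws of a single entry, blanks included, are therefore within $2\,\mathbb P(\|z\|<r_0)$ in total variation.

We have $r_0\le\sqrt p+b-h$ and $\mathbb E\|z\|\ge\sqrt p-1$. For large $d$, Gaussian concentration gives $\mathbb P(\|z\|<r_0)\le e^{-h^2/8}$. Hence

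$$\mathrm{TV}(\mathcal P'_+,\mathcal P'_-)\le2Me^{-h^2/8}.$$

Since $h^2\le p/100$, Steps 4 and 5 give $\mathrm{TV}(\mathcal P_+,\mathcal P_-)\le CM^2he^{-h^2/10}$. Comparing with (11), for $d\ge d_0$,

$$n\ge e^{h^2/30}\ge\exp\big(c\,d^{1/3}\log^{2/3}(1/\varepsilon)\big).\qquad∎$$

## D Algorithm Pseudo-Code

**Algorithm 1: Sequential penalty estimation under convex truncation**

**Input:** samples of $Q_0$, the numbers $\alpha$ and $\varepsilon$, and the parameters (2). Samples of $Q_1$ and $Q_2$ are produced by the resampling of Lemma 3.

1. Whiten the data using $d^3$ samples.
2. Set $\pi_1(x)=\frac\tau2\|x\|^2$.
3. Fit $\hat\psi$ by polynomial least squares on $n$ noisy samples of $Q_1$.
4. Solve (3) and compute $(\tilde\mu,\tilde\Sigma)$.
5. Compute $\hat r$, $\hat t$ and $\hat S$ from (4).
6. Set $\pi_2(x)=\pi_1(x)+\frac{\sigma^2}2\|\tilde\Sigma^{-1/2}(x-\tilde\mu)\|^2$.
7. Draw $n$ samples of $Q_2$, keep those in $\hat S$, and apply Theorem 1 with accuracy $c\varepsilon$ to obtain $(\hat\mu_2,\hat\Sigma_2)$.
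8. Set $\hat\Sigma=(\hat\Sigma_2^{-1}-\tau I-\sigma^2\tilde\Sigma^{-1})^{-1}$ and $\hat\mu=\hat\Sigma\,(\hat\Sigma_2^{-1}\hat\mu_2-\sigma^2\tilde\Sigma^{-1}\tilde\mu)$.
9. Undo the whitening and return $(\hat\mu,\hat\Sigma)$.

If a step is undefined or exceeds the budget of Theorem 3, the algorithm stops and returns an arbitrary estimate.
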